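# A Strongly Polynomial Method for a Class of Totally Nonnegative Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrices of Murty and Fathi, on which Yoshise and Kato tested a continuation method, are totally nonnegative, and their blocks above the diagonal have rank one. We show that such structure gives complexity bounds which depend neither on the size of the data nor on positive semidefiniteness. Let $M$ be a nonsingular totally nonnegative matrix of order $n$. Suppose that, for every $l$, the rows before $l$ and the columns after $l$ form a block of rank at most one. Then the linear complementarity problem, with arbitrary bounds on the variables, is solvable in strongly polynomial time, using $O(n^5)$ operations, or $O(n^3)$ if $M$ is pentadiagonal. Consequently, univariate least-squares concave regression and piecewise linear $\ell_1$ trend filtering can be solved exactly in a cubic number of operations, for arbitrary distinct abscissae and positive weights. If the blocks of $M$ above the diagonal have rank at most $r$, we obtain the quasi-polynomial bound $n^{O(r\log n)}$.

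**Keywords.** Linear complementarity problems, continuation methods, strongly polynomial algorithms, totally nonnegative matrices, concave regression.

## 1 Introduction

Let $M$ be an $n\times n$ matrix, let $q\in\mathbb R^n$, and let $B_1,\dots,B_n$ be closed intervals with nonempty interior. The linear complementarity problem with bounds asks for $(x,y)\in\mathbb R^{2n}$ such that

$$y=Mx+q,\qquad x_i=\pi_i(x_i-y_i)\quad(i=1,\dots,n),\tag{1}$$

where $\pi_i$ is the projection onto $B_i$. For $B_i=[0,\infty)$, the projection is the plus function and (1) is the standard problem $x,y\ge0$, $x_iy_i=0$. We denote (1) by $\mathrm P(M,q)$. It has exactly one solution when $M$ is a P-matrix, i.e., has positive principal minors [7, Section 3.5].

Yoshise and Kato [22] applied the continuation method of Chen and Mangasarian [4] to the problems of Murty [18] and Fathi [8], on which classical pivoting methods take exponentially many steps. They observed almost constant iteration counts and raised the question of a polynomial bound. Here we ask what makes matrices of this kind tractable, and we seek a bound in terms of $n$ alone.

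Interior-point methods do not provide such a bound. Their complexity estimates involve the bit length of the data and the parameter $\kappa$ of the class $P_*(\kappa)$ [14, 15], or the least $\kappa$ attainable by diagonal scaling [5]. For symmetric positive definite $M$, the dependence on $q$ can be removed, while the dependence on the bit length of $M$ remains [10].

Strongly polynomial algorithms are known for Z-matrices [2], for matrices with a known $n$-step vector and related classes [19, 20], and for Hessenberg P-matrices [9]. The last result, due to Gärtner and Sprecher, is the closest to ours. It uses the fact that one zero variable decouples a Hessenberg problem, which already fails for pentadiagonal matrices.

Write $[i,j]=\{i,\dots,j\}$, and let $M[R,C]$ be the submatrix with rows $R$ and columns $C$. Both test matrices of [22] satisfy the following two conditions.

**Condition 1.1.** *The matrix $M$ is nonsingular and totally nonnegative, i.e., all its minors are nonnegative.*

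**Condition 1.2.** *For every $l$, the submatrix $M[[1,l-1],[l+1,n]]$ has rank at most one.*

Condition 1.2 holds whenever $M_{ij}=0$ for $j>i+2$, and it places no restriction on the lower triangle. The two conditions do not lead back to the positive semidefinite case. For $\varepsilon>0$ they are satisfied by

$$M=\begin{pmatrix}1&1&1\\1&1+\varepsilon&1+2\varepsilon\\0&1&3\end{pmatrix}.$$

The products $z_i(Mz)_i$ are $(0,15\varepsilon,-2)$ for $z=(4,-5,1)$, and $(-1,-1-5\varepsilon,24)$ for $z=(1,1,-3)$. If $\operatorname{diag}(w)M\in P_*(\kappa)$ with $w>0$, it follows that

$$15\varepsilon(1+4\kappa)w_2\ge 2w_3,\qquad 24(1+4\kappa)w_3\ge w_2.$$

Hence $(1+4\kappa)^2\ge1/(180\varepsilon)$. Even after the best scaling, $\kappa$ can thus be exponential in the bit length.

Our main result, Theorem 3.6, is that (1) is solvable in strongly polynomial time under Conditions 1.1 and 1.2. This covers the concave regression problem of Hildreth [11], for which we know of no earlier strongly polynomial algorithm with arbitrary abscissae and weights. The method works with the solution paths of parametric problems. These paths may have exponentially many pieces, but $O(n^2)$ stored points suffice to search all of them. Locating an unknown parameter by comparisons is the idea of Megiddo's parametric search [16], and the order of the pieces resembles the order of itineraries in kneading theory [17].

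Section 2 collects the tools and Section 3 proves the main result. Section 4 keeps Condition 1.1 and allows blocks of higher rank. The bound obtained there is independent of the data but only quasi-polynomial. Section 5 treats the test problems and the regression problems. We make no claim about general band P-matrices, or about the iteration count of the smoothing method used in [22].

## 2 The difference of two solutions

Throughout, $t=x-y$, and an *operation* is an arithmetic operation or a comparison.

At a solution of (1), call the index $g$ *free* if $y_g=0$, and *fixed at $e$* if $x_g=e$ is a finite endpoint of $B_g$. Comparing $t_g$ with the endpoints reveals a valid state: $g$ is free if $t_g\in B_g$, and is otherwise fixed at the nearer endpoint.

Once a state is known, $g$ can be *eliminated*. If it is fixed, we substitute $x_g=e$ and delete row $g$. If it is free, we solve $y_g=0$ for $x_g$. The new matrix is a principal submatrix or a Schur complement, so the P-property is preserved.

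If two pairs satisfy $x_i=\pi_i(x_i-y_i)$, then their difference $(\xi_i,\eta_i)$ satisfies

$$\xi_i=\theta_i\tau_i,\qquad \eta_i=-(1-\theta_i)\tau_i\qquad\text{for some }\theta_i\in[0,1],\tag{2}$$

where $\tau_i=\xi_i-\eta_i$. This holds because $\pi_i$ is nondecreasing and nonexpansive. The next lemma converts (2) into information about signs.

**Lemma 2.1.** *Let $A$ have rows $G\cup R$ and columns $G\cup C$, with the indices of $G$ listed first, and let $A[G,G]$ be a P-matrix. Suppose that $\eta=A\xi$ and that (2) holds for every $i\in G$. Then $\eta_R=S\xi_C$ for a matrix $S$ such that*

$$\det S[R',C']=\sum_{I\subseteq G}\omega_I\det A[I\cup R',I\cup C']$$

*for all $R'\subseteq R$ and $C'\subseteq C$ of equal size. The weights $\omega_I$ are nonnegative, not all zero, and independent of $R'$ and $C'$.*

Proof: For $i\in G$, replace row $i$ of $A$ by $\theta_i$ times that row plus $1-\theta_i$ times the $i$th unit row. The resulting matrix $\hat A$ satisfies $\hat A\xi=(0,\eta_R)$. By multilinearity,

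$$\det\hat A[G\cup R',G\cup C']=\sum_{I\subseteq G}w_I\det A[I\cup R',I\cup C'],\qquad w_I=\prod_{i\in I}\theta_i\prod_{i\in G\setminus I}(1-\theta_i).$$

The $w_I$ sum to one, so $\det\hat A[G,G]>0$. Let $S$ be the Schur complement of $\hat A[G,G]$ in $\hat A$. Schur's determinant formula gives the assertion with $\omega_I=w_I/\det\hat A[G,G]$. ∎

We also need three classical facts. Put $\Sigma=\operatorname{diag}(1,-1,1,\dots)$.

**Lemma 2.2 (see [1, 21]).** *Suppose that Condition 1.1 holds.*

**(i)** *$M$ is a P-matrix.*

**(ii)** *$M=UL$, where $U$ is upper triangular, $L$ is lower triangular, and both are nonsingular and totally nonnegative.*

**(iii)** *$\Sigma M^{-1}\Sigma$ is totally nonnegative.*

Part (ii) is the usual $LU$ theorem, applied after reversing the order of the indices.

Finally, a *sign change* at $i$ replaces $x_i,y_i,q_i,B_i$ by their negatives and negates row $i$ and column $i$ of $M$. It produces an equivalent problem of the form (1) and preserves the rank of every submatrix.

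## 3 The strongly polynomial method

In this section Condition 1.2 is in force. For $1\le l\le n+1$, let $M^l=M[[1,l-1],[1,l-1]]$. Let $u^l\in\mathbb R^{l-1}$ be a nonzero column of $M[[1,l-1],[l+1,n]]$, or the zero vector if there is none. Condition 1.2 will be used in the following form:

> (∗) If $g<l$, then the columns $g+1,\dots,n$ of $M$ and the vector $u^l$, when cut down to their first $g-1$ components, are multiples of $u^g$.

For $g<l$ and $I\subseteq[1,g-1]$, define

$$\delta_I(g,l)=\det\Big(M\big[I\cup[g,l-1],\,I\cup[g+1,l-1]\big],\ \ u^l_{I\cup[g,l-1]}\Big).$$

Total nonnegativity enters only through the following property.

**Condition 3.1.** *$M$ is a P-matrix satisfying Condition 1.2, and for each pair $g<l$ the numbers $\delta_I(g,l)$, $I\subseteq[1,g-1]$, are all positive, all negative, or all zero.*

Every lower Hessenberg P-matrix satisfies this condition, since then $u^l=0$ for all $l$. Thus the class treated here contains the lower Hessenberg matrices of [9].

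**Lemma 3.2.** *Conditions 1.1 and 1.2 imply Condition 3.1.*

Proof: We may assume that $u^l$ is taken from a column $c>l$. Put $R=[g,l-1]$ and $C=[g+1,l-1]\cup\{c\}$. Then $\delta_I=\det M[I\cup R,I\cup C]\ge0$.

If $\delta_I>0$ for some $I$, then this submatrix is a P-matrix by Lemma 2.2 (i). Its principal minor $\delta_\emptyset$ is therefore positive.

Conversely, let $\delta_\emptyset>0$ and write $M=UL$. By the Cauchy–Binet formula, $\det U[R,K]\det L[K,C]>0$ for some $K$, and $K\subseteq[g,n]$ because $U$ is upper triangular. Since $U[R,I]=0$ and $L[I,C]=0$, the same formula gives

$$\delta_I\ge\det U[I,I]\,\det U[R,K]\,\det L[I,I]\,\det L[K,C]>0$$

for every $I$. ∎

For the rest of the section we assume Condition 3.1.

An *anchor* is a pair $(l,e)$, where $e$ is a finite endpoint of $B_l$. For an anchor, let $q^{l,e}$ consist of the first $l-1$ components of $q+eM_{\cdot l}$. We add the anchor $(n+1,0)$, with $q^{n+1,0}=q$ and $M_{\cdot,n+1}=0$. A *problem of type $(l,e)$* is a problem

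$$\mathrm P\big(M^l+u^la^T,\ q^{l,e}+\beta u^l\big)\tag{3}$$

with intervals $B_1,\dots,B_{l-1}$, where $a\in\mathbb R^{l-1}$, $\beta\in\mathbb R$, and $M^l+u^la^T$ is a P-matrix. If $u^l=0$, we take $a=0$ and $\beta=0$. The original problem has type $(n+1,0)$.

To each anchor $(l,e)$ and each $g<l$ we attach a path. For $\lambda\in\mathbb R$, let $(x(\lambda),y(\lambda))$ be the solution of

$$\mathrm P\big(M^l,\ q^{l,e}+\lambda u^l\big)\quad\text{with intervals }B_1,\dots,B_g,\mathbb R,\dots,\mathbb R.\tag{4}$$

Thus $y_i(\lambda)=0$ for $g<i<l$. The path does not depend on $a$ or $\beta$, so it can serve every problem of type $(l,e)$.

**Lemma 3.3.** *Let $\sigma=(-1)^{l-g}\operatorname{sign}\delta_\emptyset(g,l)$.*

**(i)** *For all $\lambda,\lambda'$, we have $\operatorname{sign}\big(t_g(\lambda')-t_g(\lambda)\big)=\sigma\operatorname{sign}(\lambda'-\lambda)$.*

**(ii)** *Suppose that the solution $(x^*,y^*)$ of (3) has $y^*_i=0$ for $g<i<l$. Then it lies on the path (4), and for every $\lambda$,*

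$$\operatorname{sign}\big(t_g^*-t_g(\lambda)\big)=\sigma\operatorname{sign}\big(a^Tx(\lambda)+\beta-\lambda\big).\tag{5}$$

Proof: (i) Apply Lemma 2.1 to the difference of the two points, with $A=(M^l,u^l)$, $G=[1,g-1]$ and $R=[g,l-1]$. Denote the columns of $S$ by $S_g,\dots,S_{l-1},S_u$, and let $v=(1,0,\dots,0)^T$. By (2) at the index $g$,

$$\big(\theta_gS_g+(1-\theta_g)v\big)\tau_g+\sum_{g<j<l}S_j\xi_j=-(\lambda'-\lambda)S_u .$$

This is a square system in $\tau_g,\xi_{g+1},\dots,\xi_{l-1}$. Its determinant

$$\Delta=\theta_g\det S[R,R]+(1-\theta_g)\det S[R\setminus\{g\},R\setminus\{g\}]$$

is positive, because $M$ is a P-matrix. Cramer's rule gives

$$\Delta\,\tau_g=(-1)^{l-g}(\lambda'-\lambda)\det(S_{g+1},\dots,S_{l-1},S_u)=(-1)^{l-g}(\lambda'-\lambda)\sum_I\omega_I\delta_I(g,l).$$

The assertion follows from Condition 3.1.

(ii) The point $x^*$ solves (4) for $\lambda^*=a^Tx^*+\beta$, so $x^*=x(\lambda^*)$. Apply Lemma 2.1 with $G=[1,l-1]$ and

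$$A=\begin{pmatrix}M^l&u^l\\-a^T&1\end{pmatrix},\qquad \xi=\begin{pmatrix}x^*-x(\lambda)\\ \lambda^*-\lambda\end{pmatrix},\qquad \eta=\begin{pmatrix}y^*-y(\lambda)\\ a^Tx(\lambda)+\beta-\lambda\end{pmatrix}.$$

Here $S$ is the scalar $\sum_I\omega_I\det(M^l+u^la^T)[I,I]$, which is positive. Hence $\lambda^*-\lambda$ has the sign of $a^Tx(\lambda)+\beta-\lambda$, and (5) follows from (i). ∎

We define the *record* of the triple $(l,e,g)$ as follows.

- If $\sigma\ne0$, it contains, for each finite endpoint $f$ of $B_g$, the pair $(\lambda_f,x(\lambda_f))$ with $t_g(\lambda_f)=f$. Lemma 3.5 shows that this pair exists.
- If $\sigma=0$, then $t_g$ is constant on the path, and so are $x_g$ and $y_g$. The record contains a state of $g$ which is valid on the whole path.

In both cases the record also contains $\sigma$. There are $O(n^2)$ records.

**Lemma 3.4.** *Suppose that the records of all triples with first entry at most $l$ are known. Then a problem of type $(l,e)$ can be solved in $O(n^3)$ operations.*

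Proof: Examine $g=l-1,l-2,\dots$ in turn, as long as the indices turn out to be free. When $g$ is reached, Lemma 3.3 (ii) applies. If $\sigma=0$, the record gives the state of $g$. Otherwise, (5) with $\lambda=\lambda_f$ compares $t_g^*$ with each finite endpoint $f$, which again gives the state. If all indices are free, one linear system yields the solution.

Otherwise we stop at an index $g$ which is fixed at some $f$. Substitute $x_g=f$ and eliminate the free indices $g+1,\dots,l-1$. Their variables become affine functions of $x'=(x_1,\dots,x_{g-1})$. With all vectors cut down to $g-1$ components, the remaining equations read

$$y'=M^gx'+q^{g,f}+\Big[\sum_{g<j<l}x_jM_{\cdot j}+eM_{\cdot l}+(a^Tx+\beta)u^l\Big].\tag{6}$$

By (∗), the bracket equals $u^g$ times an affine function of $x'$. Elimination preserves the P-property, so (6) defines a problem of type $(g,f)$. We solve it in the same way and substitute back.

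Each index is examined once, at a cost of $O(n)$, and eliminated once, at a cost of $O(n^2)$. ∎

**Lemma 3.5.** *The record of $(l,e,g)$ exists. It can be computed with $O(n^3)$ operations and the solution of one problem of type $(g,f)$ for each finite endpoint $f$ of $B_g$.*

Proof: One determinant gives $\sigma$.

Suppose that $\sigma\neq0$. In the linear equations of (4), put $x_g=f$ and impose $y_g=\dots=y_{l-1}=0$. Regard these as $l-g$ equations for $x_{g+1},\dots,x_{l-1},\lambda$. Their determinant is $\delta_\emptyset(g,l)\ne0$, so these unknowns become affine functions of $x'$.

The first $g-1$ rows then take the form (6), with $\lambda$ in place of $a^Tx+\beta$. By Schur's formula, the principal minors of the resulting matrix are

$$\delta_I(g,l)/\delta_\emptyset(g,l)>0.$$

So this is a problem of type $(g,f)$. Its solution extends to a point with $x_g=f$ and $y_g=0$. That point satisfies all conditions of (4) and has $t_g=f$, so it is the required pair.

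Suppose that $\sigma=0$. Put $\lambda=0$ and $x_g=f$, and eliminate $g+1,\dots,l-1$ as free indices. As in (6), we obtain a problem of type $(g,f)$. Solve it and compute $y_g$. If $f=\pi_g(f-y_g)$, the point found is $x(0)$, and $g$ is fixed at $f$ on the whole path. If this test fails for every $f$, then by uniqueness $x_g(0)$ is not an endpoint, and $g$ is free on the whole path. ∎

We can now prove the main result.

**Theorem 3.6.** *Suppose that Conditions 1.1 and 1.2 hold or, more generally, that Condition 3.1 holds. Then, for all $q$ and $B_1,\dots,B_n$, problem (1) can be solved exactly in $O(n^5)$ operations. If moreover $M_{ij}=0$ for $|i-j|>2$, then $O(n^3)$ operations suffice. For rational data, all intermediate numbers have polynomial bit length, so the algorithm is strongly polynomial.*

Proof: Compute the records in order of increasing $l$. By Lemma 3.5, the record of $(l,e,g)$ requires at most two problems of type $(g,f)$. Since $g<l$, Lemma 3.4 solves these using records which are already known. Each record therefore costs $O(n^3)$ operations. A last application of Lemma 3.4, to the type $(n+1,0)$, solves (1). The total is $O(n^5)$.

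Now let $M$ be pentadiagonal. Then only the last component of $u^l$ can be nonzero. We claim that, in every problem (3) which occurs, only the last two components of $a$ can be nonzero. If this holds for one problem, its matrix is pentadiagonal. In Lemmas 3.4 and 3.5, the equations used for elimination then involve no components of $x'$ other than $x_{g-2}$ and $x_{g-1}$. Moreover, the term with $u^l$ vanishes in (6). The claim follows by induction.

Consequently each comparison (5) costs $O(1)$. Each elimination solves a band system of order at most $l-g$ with at most three right-hand sides, at a cost of $O(l-g)$. The determinant $\delta_\emptyset(g,l)$ has the same cost. Both lemmas thus hold with $O(n)$ in place of $O(n^3)$, and the total is $O(n^3)$.

It remains to bound the bit lengths. When $u^l$ comes from column $c$, the parameter $\lambda$ plays the role of the variable $x_c$. Hence every problem which occurs arises from $y=Mx+q$ by setting variables to zero or to endpoints, deleting rows, and performing Gaussian pivots. A succession of Schur complements is a single Schur complement. So the data and the solution of each such problem are quotients of determinants formed directly from the input. The pair $(a,\beta)$ is recovered from these data by a subtraction and a division by a nonzero component of $u^l$. All these numbers have polynomial bit length, as do the intermediate numbers of Gaussian elimination [6]. ∎

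## 4 Blocks of higher rank

Define the *upper rank* of $M$ as the largest rank of the blocks $M[[1,c],[c+1,n]]$, $1\le c<n$. A matrix with $M_{ij}=0$ for $j>i+r$ has upper rank at most $r$. In this section we assume Condition 1.1 only. The idea is to find the state of an index from an auxiliary problem in which one of these blocks has lower rank.

**Lemma 4.1.** *Suppose that Condition 1.1 holds.*

**(i)** *The Schur complement of a diagonal entry $M_{gg}$ satisfies Condition 1.1 after sign changes at the indices below $g$.*

**(ii)** *If $M_{g,g+1}=0$, then $M[[1,g],[g+1,n]]=0$.*

**(iii)** *If $M_{g,g+1}>0$, then the matrix $N$ obtained by deleting row $g+1$ and column $g$ satisfies Condition 1.1.*

Proof: (i) The minor of the Schur complement with rows $R$ and columns $C$ equals $(-1)^s\det M[R\cup\{g\},C\cup\{g\}]/M_{gg}$. Here the indices are in their natural order, and $s$ is the number of elements of $R$ below $g$ plus the number of elements of $C$ below $g$. The sign changes remove the factor $(-1)^s$.

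(ii) For $j>g+1$, the minor with rows $g,g+1$ and columns $g+1,j$ equals $-M_{gj}M_{g+1,g+1}$. Hence $M_{gj}=0$. For $i<g<j$, the minor with rows $i,g$ and columns $g,j$ then equals $-M_{ij}M_{gg}$. Hence $M_{ij}=0$.

(iii) The submatrix $N$ is totally nonnegative. If it were singular, then $(M^{-1})_{g,g+1}=0$. By (ii) applied to $\Sigma M^{-1}\Sigma$, the matrix $M^{-1}$ would be block lower triangular with a leading block of order $g$. The same would hold for $M$, contrary to $M_{g,g+1}>0$. ∎

Let $h=g+1$, suppose that $M_{gh}>0$, and let $e$ be a finite endpoint of $B_g$. The *corner problem* asks for $(\bar x,\bar y)$ with

$$\bar y=M\bar x+q,\qquad \bar x_g=e,\quad\bar y_g=0,\qquad \bar x_i=\pi_i(\bar x_i-\bar y_i)\quad(i\ne g,h).\tag{7}$$

It imposes two equations at $g$ and none at $h$.

**Lemma 4.2.** *Suppose that Condition 1.1 holds.*

**(i)** *Problem (7) reduces to a problem (1) of order $n-2$ which satisfies Condition 1.1 after sign changes. Its upper rank is at most that of $M$. Its block with rows before $g$ and columns after $h$ has rank one less than $M[[1,g],[h,n]]$.*

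**(ii)** *The solutions of (1) and (7) satisfy*

$$\operatorname{sign}(t_g^*-e)=\operatorname{sign}\big(\bar x_h-\pi_h(\bar x_h-\bar y_h)\big).$$

Proof: (i) Substitute $\bar x_g=e$, set row $h$ aside, and solve row $g$ for $\bar x_h$. The remaining matrix has entries

$$M_{ij}-M_{ih}M_{gj}/M_{gh}\qquad(i,j\ne g,h).$$

It is the Schur complement of the $g$th diagonal entry of $N$, so Lemma 4.1 (iii) and (i) give Condition 1.1.

Consider the new block with rows up to $c$ and columns after $c$. For $c<g$, its columns are combinations of columns of the old block. For $c>g$, its rows are combinations of rows of the old block. So no rank increases. For $c=g$, the new block is the Schur complement of the nonzero entry $M_{gh}$ in the old block, and the rank drops by one.

(ii) Apply Lemma 2.1 to $\xi=x^*-\bar x$ and $\eta=y^*-\bar y$, with $R=C=\{g,h\}$ and $G$ the set of other indices. Since $g$ and $h$ are adjacent, listing $G$ first does not change the sign of any minor involved. As $M$ is a P-matrix, $S_{gg}$, $S_{hh}$ and $\det S$ are positive. The minors $\det M[I\cup\{g\},I\cup\{h\}]$ are principal minors of $N$, so $S_{gh}$ is positive too.

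Both points satisfy the $g$th condition of (1). Hence (2) holds at $g$, with $\tau_g=t_g^*-e$. Solving $\eta_R=S\xi_C$ gives

$$\xi_h=-\frac{(1-\theta_g)+\theta_gS_{gg}}{S_{gh}}\,\tau_g,\qquad \eta_h=-\frac{(1-\theta_g)S_{hh}+\theta_g\det S}{S_{gh}}\,\tau_g .$$

Thus $\bar x_h-x_h^*$ and $\bar y_h-y_h^*$ both have the sign of $\tau_g$. The function $(x,y)\mapsto x-\pi_h(x-y)$ vanishes at $(x_h^*,y_h^*)$, and its increment is a convex combination of the increments of $x$ and $y$. The assertion follows. ∎

We combine this lemma with repeated halving of the index set. A separator recursion of this general kind gives a quasi-polynomial algorithm for stochastic games of bounded treewidth [3]. Here Lemma 4.2 takes the place of a numerical search at the separator.

**Theorem 4.3.** *Suppose that Condition 1.1 holds and that $M$ has upper rank at most $r$. Then (1) can be solved exactly in $O\big(n^4(n+1)^{r\lceil\log_2n\rceil}\big)$ operations. For rational data the algorithm uses polynomial space.*

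Proof: A problem of order one is solved by $x_1=\pi_1(-q_1/M_{11})$. For $n\ge2$, split the indices into a left part of size $\lfloor n/2\rfloor$ and a right part. Apply the following procedure, in which every subproblem inherits the split.

1. If a part is empty, or the block with left rows and right columns is zero, solve the left problem, substitute its solution, and solve the right problem. These two problems are treated by the whole algorithm, with new splits.
2. Otherwise let $g$ be the last left index. By Lemma 4.1 (ii), $M_{g,g+1}>0$. For each finite endpoint of $B_g$, solve the corner problem by this procedure. Lemma 4.2 (ii) gives the state of $g$. Eliminate $g$, and solve the remaining problem by this procedure.

All problems which occur satisfy Condition 1.1 after sign changes, by Lemmas 2.2 (i), 4.1 (i) and 4.2 (i). Eliminating $g$ raises the rank of no upper block, since each such block contains either row $g$ or column $g$.

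Let $\Lambda(s,\rho)$ be the largest number of executions of Step 1 for a problem with $s$ left indices whose connecting block has rank at most $\rho$. Calls made inside Step 1 are not counted. Then $\Lambda(0,\rho)=\Lambda(s,0)=1$, and Lemma 4.2 (i) gives

$$\Lambda(s,\rho)\le2\Lambda(s-1,\rho-1)+\Lambda(s-1,\rho).$$

By induction, $\Lambda(s,\rho)\le(2s+1)^\rho$.

The recursion tree of the procedure therefore has at most $(n+1)^r$ leaves. Its depth is at most $n/2$, and each node costs $O(n^2)$ operations. So the largest cost $T(n)$ for problems of order at most $n$ satisfies

$$T(n)\le(n+1)^r\big(2T(\lceil n/2\rceil)+O(n^3)\big).$$

Unrolling this over $\lceil\log_2n\rceil$ levels gives the stated bound.

The total recursion depth is $O(n)$. Up to sign changes, every subproblem arises from the input by fixing variables at endpoints, deleting rows and pivoting. This includes the right problem of Step 1, since substituting the left solution amounts to eliminating the left indices. The bit lengths are therefore bounded as in Theorem 3.6. ∎

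## 5 The test problems and two regression problems

We use the facts that nonnegative bidiagonal matrices are totally nonnegative, and that products and transposes preserve total nonnegativity.

Murty's matrix $M_1$, used in problem (P1) of [22], has ones on the diagonal, twos above it and zeros below it. Fathi's matrix, used in (P2), is $M_2=M_1^TM_1$. If $Z$ is the upper shift matrix, then

$$M_1=(I+Z)(I-Z)^{-1},$$

and $(I-Z)^{-1}$ is a product of nonnegative bidiagonal matrices. Hence both matrices satisfy Condition 1.1. Their entries in positions $i<j$ are $2$ and $4i-2$, respectively, so both satisfy Condition 1.2.

Murty's matrix also shows why the paths (4) must be searched rather than traced. Take $B_i=[0,\infty)$, $q_i=2^i$, $2\le l\le n$ and $g=l-1$. Subtracting consecutive rows gives

$$t_{l-1}=-q_{l-1}-2\lambda,\qquad t_i=2^i-|t_{i+1}|\quad(i<l-1).$$

Each half of the interval $|t_{i+1}|\le2^{i+1}$ is mapped onto the whole interval $|t_i|\le2^i$. So all $2^{l-1}$ sign patterns of $t$ occur along the path.

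We turn to regression. Let $s_1<\dots<s_m$ be abscissae, let $b\in\mathbb R^m$ be observations, and let $W$ be a positive diagonal matrix of weights. Let $E$ denote a first-difference matrix of the appropriate size, $(Ez)_i=z_{i+1}-z_i$, and define

$$D_1=E,\qquad D_{k+1}=E\operatorname{diag}\Big(\frac1{s_{i+k}-s_i}\Big)D_k .$$

For $k<m$ and $\gamma>0$, consider the following problems.

**(R1):** Minimize $\frac12(z-b)^TW(z-b)$ subject to $D_kz\le0$.

**(R2):** Minimize $\frac12(z-b)^TW(z-b)+\gamma\|D_kz\|_1$.

For $k=2$, (R1) is concave regression [11] and (R2) is $\ell_1$ trend filtering [13]. For $k=1$, (R2) is the fused lasso, which has an exact dynamic programming algorithm [12].

**Corollary 5.1.** *For $k=2$, problems (R1) and (R2) are solvable in strongly polynomial time, using $O(m^3)$ operations. For every $k<m$, they can be solved exactly in $m^{O(k\log m)}$ operations.*

Proof: The optimality conditions of both problems are $z=b+W^{-1}D_k^Tx$, where $x$ solves (1) with

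$$M=D_kW^{-1}D_k^T,\qquad q=D_kb.$$

The intervals are $B_i=(-\infty,0]$ for (R1) and $B_i=[-\gamma,\gamma]$ for (R2).

The matrix $M$ is nonsingular, because $D_k$ has full row rank, and $M_{ij}=0$ for $|i-j|>k$. Since $-\Sigma E\Sigma$ is nonnegative and bidiagonal, $H=(-1)^k\Sigma D_k\Sigma$ is totally nonnegative. So is $\Sigma M\Sigma=HW^{-1}H^T$.

After sign changes at the even indices, Condition 1.1 therefore holds and the upper rank is at most $k$. For $k=2$ the matrix is pentadiagonal, so Condition 1.2 holds as well. The assertions follow from Theorems 3.6 and 4.3. ∎

We do not know whether the bound of Theorem 4.3 can be made polynomial for every fixed $r$.
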